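\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\pl}{\underline p}
\newcommand{\ml}{\underline\mu}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Tests}{\mathrm{Tests}}
\newcommand{\rep}{N^{\mathrm{rep}}}
\newcommand{\hit}{N^{\mathrm{hit}}}

\title{Matching Jobs of Hidden Type to Servers of Unknown Skill:\\ An Anytime Algorithm with the Optimal Slack Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study expert systems in which a job is retried on capacity-limited servers until one of them succeeds. Job types are hidden, so every failure changes what is known about the job. Shah, Gulikers, Massouli\'e and Vojnovi\'c (2020) found the stability region when server skills are known, and left open the case where the skills are also unknown. We propose WHIP (Widest History Probing), which keeps the expected queue length bounded whenever the normalized capacity slack $\eps$ is positive. Its expected queue length is $\tO(\eps^{-2})$ at all times and $\tO(\eps^{-1})$ after $\tO(\eps^{-3})$ rounds. The remaining factors are polynomial in the problem parameters, including the numbers of types and servers. The algorithm needs neither $\eps$ nor a horizon, and the types need not be separated. Our analysis applies an elliptical potential count to features that the scheduler never sees, but whose inner products it can measure by retrying a job. We also prove that the exponents $2$ and $3$ are optimal among guarantees that are polynomial in the number of servers. Thus the two kinds of uncertainty together cost an additional factor of $1/\eps$.
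\end{abstract}

\section{Introduction}

Question-answering sites, support centers and services built on several large language models (LLMs) pass a request from one server to another until it is resolved. A scheduler in such a system lacks two pieces of information. First, it does not see the true type of a job. A failure on one model suggests that the query is hard, which changes its chances on the other models. Second, it does not know how well each server handles each type. It must learn this from jobs whose types it never observes.

\citet{shah} introduced a queueing model for the first kind of uncertainty. They characterized its stability region and gave a backpressure policy that attains it when the skills are known. Their conclusion asks for policies when both the types and the skills are unknown. Queueing bandits treat the second kind of uncertainty \citep{krishnasamy}. For networks with observed job classes, \citet{freund} obtain a time-averaged queue length of order $\tO(1/\eps)$ under slack $\eps$, and describe their result as a step toward handling both uncertainties. \citet{baelee} allow every job to have its own observed features. They obtain anytime queue length regret $\tO(t^{-1/2})$ without a lower bound on the feature covariance.

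These results leave three obstacles. First, the policy of \citet{shah} acts on posterior distributions of types, which cannot be computed without the skills. Second, one can treat each record of past failures as an observed class in a network, but the number of classes is then exponential in the number of servers. Third, one can estimate the types first, but recovering a mixture can take a number of samples exponential in the number of types \citep{rabani}.

We overcome these obstacles for success-or-failure feedback, the main model of \citet{shah}. To our knowledge, these are the first polynomial queue length bounds with both kinds of uncertainty.
\begin{itemize}
\item We propose WHIP (Widest History Probing). Its expected queue length is $\tO(\eps^{-2})$ at every time, with polynomial dependence on all other parameters. After $\tO(\eps^{-3})$ rounds the bound improves to $\tO(\eps^{-1})$ and no longer depends on the number of types (Theorem~\ref{thm:upper}). When $\eps<0$, no policy keeps the queue bounded.
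\item We prove that both exponents are optimal among bounds that are polynomial in the number of servers, even if the dependence on the number of types is arbitrary (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). On the same instances, a scheduler that knows the skills has queue length $\tO(1/\eps)$.
\end{itemize}
The guarantees concern queue length. WHIP does not run in polynomial time, and we have not optimized the exponents of parameters other than $\eps$.

Our analysis builds on two ideas of \citet{baelee}. They measure capacity by the workload that waiting jobs would need under optimal service. We extend this potential to posterior distributions and priced servers. They also select the option of largest confidence width and count the wide selections with the elliptical potential lemma, which removes the need for a covariance lower bound. We apply the same rule to failure histories, where it removes the need to identify the types. The new difficulty is that our features are hidden, so the true widths cannot be computed. We show that widths computed under an estimated model suffice.

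\section{Problem Setting}

\subsection{Expert System with Hidden Types}
There are $K$ servers with known speeds $\mu_k>0$ and an arrival probability $\lambda$, where $\lambda+\sum_k\mu_k\le1$. At the start of each round, the scheduler gives each server at most one job, using distinct jobs for distinct servers. Then one event occurs, independently of the past. A job arrives with probability $\lambda$, server $k$ completes an attempt on its assigned job (if any) with probability $\mu_k$, and otherwise nothing happens. This is the uniformized form of a preemptive system with Poisson arrivals and exponential attempt times. Let $Q(t)$ be the number of jobs at the start of round $t$, with $Q(1)=0$.

Jobs are i.i.d. Each has an observed context $x\sim\mathcal D$ and a hidden \emph{type} $q\sim\nu_x$, where $q\in[0,1]^K$. Given $q$, each attempt by server $k$ fails independently with probability $q_k$. The job leaves at its first success. The scheduler observes arrivals, contexts and outcomes. It does not know $\lambda$, $\mathcal D$ or $\nu$.

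The \emph{history} $n\in\mathbb Z_{\ge0}^K$ of a job counts its failures on each server. Write $|n|=\sum_kn_k$ and $q^n=\prod_kq_k^{n_k}$, with $0^0=1$. For a distribution $z$ on $[0,1]^K$, the probability of failing all attempts in $n$ is $S_z(n)=\int q^n\,dz$. We write $S(x,n)=S_{\nu_x}(n)$. A \emph{model} $\theta$ is a probability kernel $x\mapsto\nu^\theta_x$, with corresponding function $S_\theta(x,n)$.

\subsection{Assumptions}
\begin{assumption}\label{ass:model}
The following hold for known $C\ge1$, $\pl\in(0,1]$ and $d\ge1$.
\textbf{1.} Each $\nu_x$ is supported on at most $C$ types.
\textbf{2.} Every type has $q_k\in[0,1-\pl]\cup\{1\}$ for all $k$, and $q_k<1$ for some $k$.
\textbf{3.} For each integer $T\ge2$ there is a known set $\Theta_T$ of at most $T^d$ models, one of which satisfies $|S_\theta(x,n)-S(x,n)|\le|n|/T$ for all $x,n$.
\end{assumption}
Set $\ml=\min_k\mu_k$ and $\gamma=\pl\,\ml$. Note that $K\le1/\gamma$.

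A \emph{plan} $\sigma$ is a sequence of servers, which a job follows until it leaves or the sequence ends. A plan is \emph{complete} if every server occurs in it infinitely often. For a job of type $q\sim z$, let $u_k(z,\sigma)$ be its expected number of attempts on server $k$, divided by $\mu_k$. We abbreviate $u(\nu_x,\sigma)$ to $u(x,\sigma)$. For a price vector $y$ in the probability simplex $\mathcal P\subset\R^K$, define
\[
 V_y(z)=\inf_{\sigma\text{ complete}}\langle y,u(z,\sigma)\rangle .
\]
\begin{assumption}[Capacity slack]\label{ass:slack}
$\eps:=1-\lambda\sup_{y\in\mathcal P}\E_{X\sim\mathcal D}[V_y(\nu_X)]>0$.
\end{assumption}

\begin{remark}[On Assumption~\ref{ass:model}]
In \citet{shah}, the context is a prior over $C$ fixed types. With unknown skills, rounding the $CK$ failure probabilities gives $d=2CK$. Part~2 holds with $\pl$ equal to the smallest positive success probability, provided each type can be solved by some server. The assumption also covers unknown priors and types that vary with the context. For example, an unknown mixture of $C$ logistic service models with features and parameters in the unit ball of $\R^{d_0}$ has $d=\mathcal O(Cd_0+C\log 2C)$. Types may be arbitrarily close to each other and arbitrarily rare.
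\end{remark}

\section{Challenges and Main Ideas}

Section~\ref{sec:hidden} explains why the analysis for observed features does not apply. Section~\ref{sec:workload} shows that $\eps$ is the correct measure of spare capacity. Section~\ref{sec:count} shows how to learn the workloads of all plans from a small set of tests.

\subsection{Hidden Features}\label{sec:hidden}
Suppose $z$ gives mass $z_c$ to type $q^{(c)}$ for $c\le C$. Define
\begin{equation}\label{eq:features}
 \psi(n)=\bigl(\sqrt{z_c}\,(q^{(c)})^n\bigr)_{c\le C},\qquad\text{so that}\qquad
 \langle\psi(n),\psi(n')\rangle=S_z(n+n').
\end{equation}
The exponentially many histories therefore have features in the unit ball of $\R^C$. If these features were observed, we could estimate $S_z$ by linear regression. Here they are hidden, and their covariance can be arbitrarily close to singular. However, each inner product in \eqref{eq:features} is the probability of an observable event: a job fails the attempts in $n$ and then those in $n'$.

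\subsection{Workload Drift over Posteriors}\label{sec:workload}
Let $z$ be supported on types as in Assumption~\ref{ass:model}-2. Cycling through the servers gives $0\le V_y(z)\le1/\gamma$. Let $z^{(k)}$ be the posterior after a failure on server $k$, and let $e_k$ be the $k$th unit vector. Placing server $k$ in front of a plan gives
\begin{equation}\label{eq:bellman}
 V_y(z)-S_z(e_k)V_y(z^{(k)})\le y_k/\mu_k .
\end{equation}
Let $W(t)$ be the sum of $V_y$ over the posteriors of the waiting jobs. By \eqref{eq:bellman}, server $k$ removes at most $y_k$ from $W$ per round in expectation. Arrivals add $\lambda\E[V_y(\nu_X)]$. Since $W(t)\le Q(t)/\gamma$, taking the supremum over $y$ yields
\[
 \E[Q(t+1)]\ge-\gamma\eps t
\]
for every policy, including one that knows $\nu$. Thus the queue grows linearly if $\eps<0$.

Theorem~1 of \citet{shah} describes the stability region by conserved flows between posteriors that leave each server a spare rate $\delta_k>0$. Multiply the conservation equation at $z$ by $V_y(z)$, sum over $z$, and apply \eqref{eq:bellman}. This gives $\eps\ge\min_k\delta_k/\mu_k$, so Assumption~\ref{ass:slack} covers their region. Their theorem also assumes that a single server can solve every type, which they expected to be unnecessary. Our bounds do not use this assumption.

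\subsection{Learning with the Widest Histories}\label{sec:count}
For a finite set $B$ of histories and $\eta>0$, define the (squared) \emph{width}
\begin{equation}\label{eq:width}
 w_{z,B}(n)=\min_{\alpha\in\R^B}\Bigl\{\|\alpha\|_2^2+\frac1\eta\int\Bigl(q^n-\sum_{b\in B}\alpha_bq^b\Bigr)^2dz\Bigr\}.
\end{equation}
This makes sense for every distribution $z$. If $z$ has at most $C$ types, Lemma~\ref{lem:ridge} gives the usual elliptical form
\begin{equation}\label{eq:ellipse}
 w_{z,B}(n)=\psi(n)^\top\Bigl(\eta I+\sum_{b\in B}\psi(b)\psi(b)^\top\Bigr)^{-1}\psi(n).
\end{equation}
Order the attempts in $n$ by server index. The \emph{chain} of $n$ is the resulting sequence $0=n_0,n_1,\ldots,n_{|n|}=n$, where $n_j=n_{j-1}+e_{k_j}$. Let
\[
 \mathcal N(B)=\{b+b'+ie_k:\ b,b'\in B,\ i\in\{0,1,2\},\ k\in[K]\}.
\]
For positive integers $m$ and $L$, set
\begin{equation}\label{eq:testparams}
 R=2Cm,\qquad M=1+RL,\qquad F=171L^4M,\qquad H=3KM^2(m+1).
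\end{equation}

\paragraph{Constructing the tests.} Let $\hat z$ be any distribution on $[0,1]^K$. For each $\zeta\in\{1,2^{-1},\ldots,2^{-m}\}$, take $\eta=M\zeta$ and $B_0=\{0\}$. For $r=1,\ldots,R$, select a history maximizing $w_{\hat z,B_{r-1}}(n)$ over $|n|\le L$, and add its chain to $B_{r-1}$ to form $B_r$. Ties are broken in a fixed order. Let $\Tests(\hat z)$ be the union of the sets $\mathcal N(B_R)$ over $\zeta$. It contains at most $H$ histories, each of length at most $2L+2$.

\begin{lemma}\label{lem:tests}
For every $\hat z$ and every $z$ with at most $C$ types,
\[
 \max_{|n|\le L}|S_z(n)-S_{\hat z}(n)|\le F\Bigl(2\max_{n\in\Tests(\hat z)}|S_z(n)-S_{\hat z}(n)|+2^{-m}\Bigr).
\]
\end{lemma}
The proof is in Appendix~\ref{app:tests} and has two steps.

\paragraph{Counting wide selections.} The elliptical potential count for the hidden features of $z$ shows that some selected chain is narrow under $z$. If the two distributions agree on the tests, its endpoint is also narrow under $\hat z$. This endpoint was the widest history, so every history is narrow under $\hat z$.

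\paragraph{Extending agreement to all histories.} We then write each monomial $q^n$ as a combination of tested monomials plus a sum of products of two small residuals. This makes the error in Lemma~\ref{lem:tests} linear in the test error. A single residual would give a square root, and hence a worse exponent of $\eps$.

\section{Algorithm}

WHIP is shown in Algorithm~\ref{alg:whip}. Epoch $m\ge0$ consists of rounds $T,\ldots,2T-1$, where $T=2^m$. For $m\ge1$, its parameters are \eqref{eq:testparams} and
\begin{equation}\label{eq:params}
\begin{gathered}
 \ell=\lceil2m/\pl\rceil,\qquad L=K\ell,\qquad U=\ell/\ml,\qquad D=256\,dmHU^2F^2,\\
 A_m=24LD/\ml,\qquad \xi=\xi_m=(A_m/T)^{1/3},\qquad N=\lceil D/\xi^2\rceil .
\end{gathered}
\end{equation}
Let $m_0$ be the smallest $m\ge1$ such that $\xi_j\le1/100$ for all $j\ge m$. A \emph{short plan} contains each server exactly $\ell$ times. Let $\mathcal Y\subset\mathcal P$ consist of the vectors whose coordinates are multiples of $1/T$.

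\begin{algorithm}[t]
\caption{WHIP (Widest History Probing), epoch $m>m_0$}\label{alg:whip}
\begin{algorithmic}[1]
\State Move all jobs to the reserve and start \textsc{Learn}$(m)$
\State Take the plan rule and $\hat\rho$ from \textsc{Learn}$(m-1)$, and set $s=(1-\hat\rho)^+/2$
\For{each round of the epoch}
 \State Label it \emph{probe}, \emph{reserve} or \emph{main} with probabilities $\xi$, $(1-\xi)s$, $(1-\xi)(1-s)$
 \State Independently, \emph{flag} it with probability $40\xi$
 \State \textbf{probe:} make the assignment requested by \textsc{Learn}$(m)$, if any
 \State \textbf{reserve:} if the reserve has more than $K$ jobs, take $K$ of them other than the job under test and assign them by a uniformly random bijection
 \State \textbf{main:} give each server the first job in its own queue
 \State An arrival in a probe round or a flagged round joins the reserve
 \State Any other arrival draws a plan from the rule and joins the queue of its first server
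\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Learn}$(m)$, which acts only in probe rounds}
\begin{algorithmic}[1]
\State Let $\pi_1$ be uniform on $\Theta_T$
\For{$i=1,\ldots,N$}
 \State Draw a context $X_i$; if $X_i=\varnothing$, set $\pi_{i+1}=\pi_i$ and go to the next $i$
 \State Choose $n_i$ uniformly from $\Tests\bigl(\sum_\theta\pi_i(\theta)\nu^\theta_{X_i}\bigr)$
 \State Attempt the new job along the chain of $n_i$; set $Y_i=1$ if all attempts fail, else $Y_i=0$
 \State $\pi_{i+1}(\theta)\propto\pi_i(\theta)\exp\bigl(-(S_\theta(X_i,n_i)-Y_i)^2/2\bigr)$
\EndFor
\State Let $\hat u$ be the workload under the model $\hat\nu=N^{-1}\sum_{i\le N}\sum_\theta\pi_i(\theta)\nu^\theta$
\State For $y\in\mathcal Y$, let $\sigma_y(x)$ be a short plan minimizing $\langle y,\hat u(x,\sigma)\rangle$
\State Draw $N$ more contexts $X_i'$ and set $\hat a(y)=N^{-1}\sum_i\hat u(X_i',\sigma_y(X_i'))$
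\State Choose a distribution $\omega$ on $\mathcal Y$ minimizing $\hat\rho=\max_k\sum_y\omega(y)\hat a_k(y)$
\State \Return $\hat\rho$ and the rule that gives context $x$ the plan $\sigma_y(x)$ with $y\sim\omega$
\end{algorithmic}
\end{algorithm}

\paragraph{Probing.} To \emph{draw} a context, \textsc{Learn} waits for the next probe round and records the context of the job arriving in it, or $\varnothing$ if there is none. We set $S(\varnothing,n)=0$ and $u(\varnothing,\sigma)=0$ under every model. If \textsc{Learn} is unfinished when its epoch ends, it returns a fixed short plan and $\hat\rho=1$. In epochs $m\le m_0$, all arrivals join the reserve. Epoch $m_0$ runs \textsc{Learn}$(m_0)$ with probe probability $\xi_{m_0}$. The analysis needs no other service in these initial epochs.

\paragraph{Network and reserve.} The $K$ first-in-first-out queues form the \emph{network}. After a failure, a job moves to the back of the queue of the next server in its plan. A job that exhausts its plan is \emph{parked} until the epoch ends. Flagging diverts enough traffic to keep the network underloaded, even when the estimation error exceeds $\eps$. The reserve absorbs this traffic and receives half of the estimated spare capacity. Serving a pool of leftover jobs at random follows \citet{shah}.

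\section{Main Results}

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, under Assumptions~\ref{ass:model} and~\ref{ass:slack}, WHIP satisfies
\[
 \E[Q(t)]\le\eps\gamma\,t_0\quad(t\le t_0),\qquad
 \E[Q(t)]\le\frac c{\eps\gamma}\log\frac4{\eps\gamma}\quad(t\ge t_0),
\]
for some $t_0\le c\,dC^4\gamma^{-20}\eps^{-3}\log^{21}(4dC/(\eps\gamma))$. In particular, $\sup_t\E[Q(t)]=\tO(dC^4\gamma^{-19}\eps^{-2})$.
\end{theorem}
The bound for $t\ge t_0$ has optimal dependence on $\eps$ up to the logarithm, since one server with one known type has stationary mean queue length $(1-\eps)/\eps$.

\begin{proof}[Proof sketch]
Here we suppress factors polynomial in $d$, $C$, $1/\gamma$ and $m$. An epoch of length $T$ has about $\xi T$ probe rounds. By Lemma~\ref{lem:tests}, these determine all workloads to accuracy $(\xi T)^{-1/2}$, which equals $\xi$ when $\xi=T^{-1/3}$. The network then has load at most $1-\eps/2$ and holds $\tO(1/\eps)$ jobs. The reserve receives $\mathcal O(\xi)$ jobs per round. It has negative drift once $\xi$ is small compared with $\eps\gamma$, which happens at $T\approx\eps^{-3}$. By then it has received about $T^{2/3}\approx\eps^{-2}$ jobs. Appendix~\ref{app:upper} gives the full proof.
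\end{proof}

\subsection{Lower Bound}
We divide the servers into $h$ groups. In a reference system, it is optimal to try at most one server from each group, and the system is slightly overloaded. We then hide a parity relation among $h$ servers, one per group. Using exactly these servers on the same job adds enough capacity for stability. Searching for them without repeating a group requires about $K^h$ candidates. Repeating a group can reveal them sooner, but each repeat wastes a constant amount of capacity.

\begin{theorem}\label{thm:lower}
For every integer $h\ge2$ there is $c_h>0$ with the following property. Let $g\ge1/c_h$ be an integer, $K=hg+1$ and $0<\eps\le c_h/g$. There are a finite family of instances and a time
\[
 t_*\ge c_hK^{-2}\eps^{-2}\min\{\eps^{-1},K^h\}
\]
such that every policy satisfies, on some instance of the family,
\[
 \E[Q(t+1)]\ge\eps t/4\qquad\text{for all }t\in[t_*/2,t_*].
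\]
The instances have one context, slack at least $\eps$, $C=2^{h+1}$, $\pl=1/2$, $\gamma\ge c_h/K$ and $d=h\log_2g$. They share the arrival rate and the prior over types, and differ only in the skills.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. It also applies if one job may be assigned to several servers at once.

\begin{corollary}\label{cor:lower}
Let $f$ be any function and $a,b\ge0$. If $b<2$, no algorithm has $\sup_t\E[Q(t)]\le f(C)(d/\gamma)^a\eps^{-b}$ on all instances. If $b<3$, no algorithm satisfies the second bound of Theorem~\ref{thm:upper} with $t_0=f(C)(d/\gamma)^a\eps^{-b}$ on all instances.
\end{corollary}
\begin{proof}
Fix $h\ge4$, take $\eps=K^{-h}$, and let $g\to\infty$. Eventually $d/\gamma\le K^2$, so the proposed expression is at most $f(C)K^{2a+bh}$. Theorem~\ref{thm:lower} gives expected queue length $\Omega(K^{2h-2})$ at a time $\Omega(K^{3h-2})$. The second bound of Theorem~\ref{thm:upper} is only $\mathcal O(K^{h+1}\log K)$. Both claims follow by choosing $h$ large enough.
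\end{proof}
The corollary does not exclude a bound of order $1/\eps$ whose constant is superpolynomial in $K$.

\appendix
\section{Additional Related Work}

\paragraph{Queues with uncertain job types.} \citet{massoulie} and \citet{johari} also learn the types of arrivals under capacity constraints, with known outcome distributions for each type. Defining workload through server prices is classical \citep{harrison}, and our network has the product form of \citet{kelly}. \citet{belloni} learn the order in which to query LLMs, with regret as the objective. Planning is hard even with known skills: computing $V_y$ for $0/1$ skills includes the NP-hard min-sum set cover problem \citep{feige}.

\paragraph{Latent mixtures.} For episodic bandits with hidden types, \citet{kwon} use experimental design and moment matching. Their sample bound is exponential in the smaller of the horizon and the number of types, and they cannot extend an episode. Lemma~\ref{lem:tests} uses the freedom to retry a job beyond the length of its plan. It is a quantitative relative of flat extension theorems \citep{curto,laurent}. Growing a basis of histories goes back to \citet{angluin}, and noisy versions learn sequence models from conditional queries \citep{mahajan,liumoitra}. Choosing experiments against the predictions of an online estimator follows \citet{foster}.

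\paragraph{Lower bounds.} Parities are a standard way to hide structure in mixtures \citep{chenmoitra}. The cost of informative but suboptimal actions also drives the $T^{2/3}$ regret lower bound of \citet{revealing}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove Lemma~\ref{lem:tests}, then analyze \textsc{Learn}, the network and the reserve. Since $A_m$ is increasing, $\xi_{m-1}\le2\xi_m$ and $\xi_m2^m$ is increasing. For $m\ge m_0$ we have $N\le2D/\xi^2$, and hence
\begin{equation}\label{eq:budget}
 \xi\ml T=24LD/\xi^2\ge12LN .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}
\begin{lemma}\label{lem:transfer}
Let $0\in B$, $|B|\le M$, $\eta=M\zeta$ and $\Gamma\ge1$. Let $z,z'$ be distributions on $[0,1]^K$ with $|S_z-S_{z'}|\le\zeta$ on $\mathcal N(B)$, and let $|n|\le L$.
\begin{enumerate}
\item[(i)] If $w_{z,B}\le\Gamma$ on the chain of $n$, then $w_{z',B}(n)\le9L^2\Gamma$.
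\item[(ii)] If $w_{z,B}\le\Gamma$ on all histories of length at most $L$, then $|S_z(n)-S_{z'}(n)|\le19L^2\Gamma\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|\cdot\|_z$ for the $L^2(z)$ norm and $|f|_1$ for the sum of the absolute coefficients of a polynomial. If all exponents of $f$ lie in $\mathcal N(B)$, then
\begin{equation}\label{eq:moment}
 \Bigl|\int f\,dz-\int f\,dz'\Bigr|\le\zeta|f|_1 .
\end{equation}
For a history $v\ne0$ with $w_{z,B}(v)\le\Gamma$, let $f_v=\sum_b\alpha_bq^b$ attain the minimum in \eqref{eq:width}. Set $f_0=1$. In both cases,
\[
 \|\alpha\|_2^2\le\Gamma,\qquad |f_v|_1\le\sqrt{M\Gamma},\qquad \|q^v-f_v\|_z\le\sqrt{\Gamma\eta}.
\]
Along the chain of $n$, define $r_j=q_{k_j}f_{n_{j-1}}-f_{n_j}$. Then $|r_j|_1\le2\sqrt{M\Gamma}$. Since $r_j=q_{k_j}(f_{n_{j-1}}-q^{n_{j-1}})+(q^{n_j}-f_{n_j})$ and $0\le q_{k_j}\le1$, we also have $\|r_j\|_z^2\le4\Gamma\eta$. The exponents of $r_j^2$ lie in $\mathcal N(B)$, so \eqref{eq:moment} gives
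\begin{equation}\label{eq:residual}
 \|r_j\|_{z'}^2\le4\Gamma\eta+4M\Gamma\zeta=8\Gamma\eta .
\end{equation}
Telescoping gives $q^n-f_n=\sum_jq^{n-n_j}r_j$. Monomials are bounded by $1$ on $[0,1]^K$, so
\begin{equation}\label{eq:approx}
 \max\{\|q^n-f_n\|_z,\|q^n-f_n\|_{z'}\}\le L\sqrt{8\Gamma\eta}.
\end{equation}
Using $f_n$ in \eqref{eq:width} shows $w_{z',B}(n)\le\Gamma+8L^2\Gamma$, which proves (i).

For (ii), the polynomials $f_{n-n_j}$ are defined and also satisfy \eqref{eq:approx}. Write
\[
 q^n=\underbrace{f_n+\sum_jf_{n-n_j}r_j}_{P_1}+\underbrace{\sum_j(q^{n-n_j}-f_{n-n_j})r_j}_{P_2}.
\]
The exponents of $P_1$ lie in $\mathcal N(B)$, and $|P_1|_1\le3LM\Gamma$. By \eqref{eq:moment}, its two integrals differ by at most $3L\Gamma\eta$. By Cauchy--Schwarz, \eqref{eq:residual} and \eqref{eq:approx}, the integral of $|P_2|$ is at most $8L^2\Gamma\eta$ under each distribution. Adding these three bounds proves (ii).
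\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $e\le1$ be the largest error on $\Tests(\hat z)$. Take the smallest $\zeta\in\{1,\ldots,2^{-m}\}$ with $\zeta\ge e$, so that $\zeta\le2e+2^{-m}$. Consider the sets $B_r$ built for this $\zeta$. Each has at most $M$ elements, and $|S_z-S_{\hat z}|\le\zeta$ on $\mathcal N(B_r)$.

We use the determinant argument of \citet{abbasi} with the features \eqref{eq:features} of $z$. Let $G_r=\eta I+\sum_{b\in B_r}\psi(b)\psi(b)^\top$. Suppose the chain selected at step $r$ contains $v$ with $w_{z,B_{r-1}}(v)>1$. Members of $B_{r-1}$ have width at most $1$, so $v$ is new. The matrix determinant lemma and \eqref{eq:ellipse} then give $\det G_r\ge2\det G_{r-1}$. This cannot happen at every step, because
\[
 \det G_R/\det G_0\le(1+M/\eta)^C\le(1+2^m)^C<2^R .
\]
Hence $w_{z,B_{r-1}}\le1$ on the chain selected at some step $r$. By Lemma~\ref{lem:transfer}-(i), its endpoint has $\hat z$-width at most $9L^2$. The endpoint maximizes this width, so the same bound holds for every $|n|\le L$. Apply Lemma~\ref{lem:transfer}-(ii) to the pair $(\hat z,z)$ with $\Gamma=9L^2$. The error is at most $171L^4M\zeta=F\zeta$.
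\end{proof}

\subsection{Accuracy of the Learned Rule}
\begin{lemma}\label{lem:short}
A job survives a short plan with probability at most $T^{-2}$. For all $x$ and $y\in\mathcal P$,
\[
 \min_{\sigma\text{ short}}\langle y,u(x,\sigma)\rangle\le V_y(\nu_x)+KU/T^2 .
\]
\end{lemma}
\begin{proof}
A server with $q_k<1$ fails $\ell$ times with probability at most $(1-\pl)^\ell\le T^{-2}$. This proves the first claim. Given a complete plan $\sigma$, keep the first $\ell$ occurrences of each server to obtain a short plan $\sigma'$. Couple the two plans by sharing the outcome of the $i$th attempt on each server, for every $i$. With probability at least $1-KT^{-2}$, every server with $q_k<1$ has a success among its first $\ell$ outcomes. In that case the first success of $\sigma$ is at a retained position, so $\sigma'$ uses no server more often than $\sigma$ does. Otherwise, the cost of $\sigma'$ is at most $\sum_ky_k\ell/\mu_k\le U$.
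\end{proof}

Below, $X$ denotes a drawn context. It equals $\varnothing$ with probability $1-\lambda$ and otherwise has law $\mathcal D$. The true load of the returned rule on server $k$ is $a_k=\sum_y\omega(y)\E_X[u_k(X,\sigma_y(X))]$.

\begin{lemma}\label{lem:learn}
For $m\ge m_0$, the following event $\mathcal E_m$ has probability at least $1-3T^{-3}$: \textsc{Learn}$(m)$ finishes within its epoch, $\max_ka_k\le\hat\rho+2\xi$, and $\hat\rho\le1-\eps+3\xi$.
\end{lemma}
\begin{proof}
For the analysis, let the procedure run to completion with the same probe probability. We exclude three events, each of probability at most $T^{-3}$.

\emph{Duration.} The procedure needs $2N$ draws and at most $N(2L+2)$ attempts, so at most $6LN$ steps. Each round completes the pending step with conditional probability at least $\xi\ml$. By \eqref{eq:budget} and Chernoff's bound, $T$ rounds suffice except with probability $e^{-12LN/8}\le T^{-3}$.

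\emph{Prediction.} Let $\hat S_i=\sum_\theta\pi_i(\theta)S_\theta$, and put $n_i=0$ and $Y_i=0$ when $X_i=\varnothing$. Define
\[
 Z_i=(\hat S_i(X_i,n_i)-Y_i)^2-(S(X_i,n_i)-Y_i)^2 .
\]
Lemma~\ref{lem:ew}, Assumption~\ref{ass:model}-3 and \eqref{eq:budget} give $\sum_iZ_i\le2d\log T+2N(2L+2)/T\le3dm$.

Let $\E_i$ denote expectation given the past before the $i$th draw, and set $v_i=\E_i[(\hat S_i-S)^2(X_i,n_i)]$. The job under test receives no other service, so $Y_i$ has conditional mean $S(X_i,n_i)$. Thus $\E_iZ_i=v_i$, $\E_iZ_i^2\le4v_i$ and $|Z_i|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_ie^{-Z_i/8}\le e^{-v_i/16}$. Hence $\exp(\sum_i(v_i/16-Z_i/8))$ has mean at most $1$. By Markov's inequality, except with probability $T^{-3}$,
\[
 \sum_iv_i\le2\sum_iZ_i+48\log T\le54dm .
\]
Each test is uniform on at most $H$ histories. Therefore the largest test error of $\hat S_i$ has mean at most $\sqrt{Hv_i}$ over $X$. Let $\hat S=N^{-1}\sum_i\hat S_i$. Lemma~\ref{lem:tests}, Jensen's inequality and $N\le T$ give
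\[
 \E_X\max_{|n|\le L}|\hat S(X,n)-S(X,n)|\le F\bigl(2\sqrt{54dmH/N}+1/T\bigr)\le16F\sqrt{dmH/N}\le\xi/U .
\]
For a short plan, $\mu_ku_k(x,\sigma)$ is a sum of $\ell$ values $S(x,n)$ with $|n|<L$. Consequently,
\begin{equation}\label{eq:uerror}
 \E_X\max_{k,\ \sigma\text{ short}}|\hat u_k(X,\sigma)-u_k(X,\sigma)|\le\xi .
\end{equation}

\emph{Planning.} We have $0\le\hat u_k\le U$ and $|\mathcal Y|\le T^{2K}$. By Hoeffding's inequality, every $\hat a_k(y)$ is within $\xi$ of $\E_X[\hat u_k(X,\sigma_y(X))]$, except with probability $2KT^{2K}e^{-2N\xi^2/U^2}\le T^{-3}$. Together with \eqref{eq:uerror}, this gives $a_k\le\hat\rho+2\xi$. Each point of $\mathcal P$ is within $\ell_1$ distance $K/T$ of $\mathcal Y$. The minimax theorem now gives
\begin{align*}
 \hat\rho=\max_{y'\in\mathcal P}\min_{y\in\mathcal Y}\langle y',\hat a(y)\rangle
 &\le\max_{y\in\mathcal Y}\langle y,\hat a(y)\rangle+KU/T\\
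 &\le\max_{y\in\mathcal Y}\E_X\min_{\sigma\text{ short}}\langle y,u(X,\sigma)\rangle+2\xi+KU/T\\
 &\le1-\eps+2\xi+2KU/T .
\end{align*}
The second inequality uses the definition of $\sigma_y$ and \eqref{eq:uerror}. The third uses Lemma~\ref{lem:short} and Assumption~\ref{ass:slack}. Finally, $2KU/T=2L/(\ml T)\le\xi$ by \eqref{eq:budget}.
\end{proof}

\subsection{Bounds for the Network and the Reserve}
\begin{lemma}\label{lem:network}
Fix a time in epoch $m>m_0$, possibly its end. The number $J$ of jobs that are in the network or parked satisfies $(\E J^2)^{1/2}\le\Lambda:=15K\eps^{-1}\log(4/\eps)$.
\end{lemma}
\begin{proof}
Condition on the past at the start of the epoch, and suppose $\mathcal E_{m-1}$ holds. Since $\xi_{m-1}\le2\xi$,
\begin{equation}\label{eq:rule}
 a_k\le\hat\rho+4\xi,\qquad\hat\rho\le1-\eps+6\xi .
\end{equation}
These imply $a_k\le1-\max\{\eps,2s\}+10\xi\le1-s-\eps/2+10\xi$. As $s\le1/2$ and $\eps\le1$, the load of queue $k$ is
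\[
 \rho_k=\frac{(1-40\xi)a_k}{1-s}\le(1-40\xi)(1-\eps/2+20\xi)\le1-\eps/2 .
\]

Sample each admitted job's outcomes on arrival. They determine its \emph{route} $r$, the finite sequence of queues it visits. In each round, a job with route $r$ arrives with some fixed probability $\lambda_r$, and queue $k$ has a service opportunity with probability $\mu_k'=(1-\xi)(1-s)\mu_k$. The network is a Markov chain whose state lists, in order, the route and stage of each job in each queue. Give a job with route $r$ in queue $k$ the weight $\lambda_r/\mu_k'$, and let $\varpi$ assign each state the product of its jobs' weights.

The measure $\varpi$ is invariant \citep{kelly}, as we now verify. A state is entered by the exit of a job with route $r$ with flux $\varpi\lambda_r$. For each nonempty queue $k$, it is entered by the last job of that queue joining it, with flux $\varpi\mu_k'$. These fluxes sum to the flux out of the state.

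The network starts empty, and the empty state has weight $1$. Its law at every time is therefore bounded pointwise by $\varpi$. The weights of all route-stage pairs at queue $k$ sum to $\rho_k$. Thus the number $J'$ of jobs in the network satisfies
\begin{equation}\label{eq:mgf}
 \E[(1+\eps/4)^{J'}]\le\prod_k\frac1{1-(1+\eps/4)\rho_k}\le(4/\eps)^K .
\end{equation}
Since $\log(1+\eps/4)\ge\eps/5$, we get $\Pp(\eps J'/5>K\log(4/\eps)+x)\le e^{-x}$ for $x\ge0$. The $L^2$ norm of $J'$ is then at most $5\eps^{-1}(K\log(4/\eps)+\sqrt2)\le11K\eps^{-1}\log(4/\eps)$.

We now remove the conditioning. We always have $J'\le T$, and $\Pp(\mathcal E_{m-1}^{\mathrm c})\le24T^{-3}$. This event adds at most $2$ to the norm. The number of parked jobs is at most $T$, and its mean is at most $T(T/2)^{-2}$ by Lemma~\ref{lem:short} for epoch $m-1$. It also adds at most $2$.
\end{proof}

Let $\delta=\eps\gamma/3$, and let $m_1$ be the smallest $m\ge1$ such that $\xi_j\le10^{-4}\eps\gamma$ for all $j\ge m$. Since $\xi_1>1$, we have $m_0\ge2$ and $\xi_{m_0-1}>1/100$. Hence $\xi_{m_0}>1/200$ and $m_1>m_0$.

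\begin{lemma}\label{lem:reserve}
For $m\ge m_1$ and $0\le j\le T$,
\[
 \E[Q(T+j)]\le\E[(Q(T)-\delta j/2)^+]+\Lambda',\qquad\Lambda':=\Lambda+K+2+\delta^{-1}\log(8/\delta^2).
\]
\end{lemma}
\begin{proof}
Let $P_j$ be the size of the reserve after $j$ rounds of the epoch, so $P_0=Q(T)$. Condition on the past at the start of the epoch, and suppose $\mathcal E_{m-1}$ holds. By \eqref{eq:rule}, $s\ge(\eps-6\xi)/2$. If $P_j>K$, a reserve round produces a departure with probability
\[
 \frac1K\sum_{i=1}^K\sum_k\mu_k(1-q_k^{(i)})\ge\gamma,
\]
whatever the types $q^{(1)},\ldots,q^{(K)}$ of the chosen jobs. The drift of $P_j$ is then at most $41\xi-(1-\xi)s\gamma\le-\delta$. Since $|P_{j+1}-P_j|\le1$, Hoeffding's lemma gives
\[
 \E e^{\delta P_{j+1}}\le e^{-\delta^2/2}\,\E e^{\delta P_j}+e^{\delta(K+1)},
\]
where the last term covers $P_j\le K$. Iterating,
\[
 \E e^{\delta P_j}\le e^{\delta(P_0-\delta j/2)}+4\delta^{-2}e^{\delta(K+1)}\le8\delta^{-2}e^{\delta(K+1)}e^{\delta(P_0-\delta j/2)^+}.
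\]
By Jensen's inequality, $\E P_j\le(P_0-\delta j/2)^++K+1+\delta^{-1}\log(8/\delta^2)$. The event $\mathcal E_{m-1}^{\mathrm c}$ adds at most $2T\cdot24T^{-3}\le1$ to the unconditional mean. Lemma~\ref{lem:network} bounds the jobs outside the reserve.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Set $t_0=2^{m_1+1}$. We have $L,U\le3m/\gamma$ and $M\le9Cm^2/\gamma$. Substituting into \eqref{eq:testparams} and \eqref{eq:params} gives $A_m=\mathcal O(dC^4\gamma^{-17}m^{21})$. The minimality of $m_1$ gives $2^{m_1-1}<10^{12}A_{m_1-1}(\eps\gamma)^{-3}$. Hence $m_1=\mathcal O(\log(4dC/(\eps\gamma)))$, and $t_0$ obeys the stated bound.

For $j>m_0$, let $I_j$ count the probe or flagged rounds in epoch $j$. Let $J_j$ count the jobs that are in the network or parked at its end. Every job in the reserve entered it during the initial epochs, in a round counted by some $I_j$, or in a transfer counted by some $J_j$. Thus, for $m>m_0$,
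\begin{equation}\label{eq:inflow}
 Q(2^m)\le2^{m_0+1}+\sum_{m_0<j<m}(I_j+J_j).
\end{equation}
Let $m\ge m_1$. Since $\xi_{m_0-1}>1/100$, we have $2^{m_0+1}\le400\xi_m2^m$. Also, $\E I_j\le41A_m^{1/3}2^{2j/3}$ for $j<m$. Summing gives
\begin{equation}\label{eq:mean}
 2^{m_0+1}+\sum_{m_0<j<m}\E I_j\le471\xi_m2^m\le\eps\gamma2^m/20 .
\end{equation}
Moreover, $2^m\ge10^{12}A_m(\eps\gamma)^{-3}$, $A_m\ge K^2m^2$ and $\Lambda\le30K\eps^{-3/2}$. Therefore
\begin{equation}\label{eq:bursts}
 m\Lambda\le2^{m/2}\le\eps\gamma2^m/2 .
\end{equation}

\emph{Times $t\le t_0$.} The count in \eqref{eq:inflow} also applies within an epoch, with the last $J_j$ replaced by the current number of network and parked jobs. Lemma~\ref{lem:network}, \eqref{eq:mean} and \eqref{eq:bursts} with $m=m_1+1$ give $\E[Q(t)]\le\eps\gamma t_0$.

\emph{Times $t\ge t_0$.} For $m\ge m_1$, set $Y=\sum_{m_0<j<m}(I_j-\E I_j+J_j)$. The sum of the $I_j$ consists of fewer than $2^m$ independent Bernoulli variables. Thus $(\E Y^2)^{1/2}\le2^{m/2}+m\Lambda\le2\cdot2^{m/2}$. By \eqref{eq:inflow} and \eqref{eq:mean}, $Q(2^m)\le\delta2^m/4+Y$. Using $(y-b)^+\le y^2/(4b)$ for $b>0$,
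\[
 \E[(Q(2^m)-\delta2^m/2)^+]\le\E[(Y-\delta2^m/4)^+]\le\frac{\E Y^2}{\delta2^m}\le\frac4\delta .
\]
Lemma~\ref{lem:reserve} with $j=T$ gives $\E[Q(2^{m+1})]\le4/\delta+\Lambda'$. Applying it again gives $\E[Q(t)]\le4/\delta+2\Lambda'$ throughout epoch $m+1$. Since $K\le1/\gamma$, this is the second bound of the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Label the servers $0$ and $(j,i)$, with group $j\in[h]$ and index $i\in\mathbb Z_g$. Set
\begin{gather*}
 \mu_0=4^{-h-1},\qquad\mu_{(j,i)}=4^{-j}/g,\qquad\lambda=(1+4\eps)(1-\eps)/4,\qquad\Delta=4^{h+1}g\eps,\qquad\beta=2^h\Delta,\\
 n_*=\Bigl\lfloor\frac{16^{-h}}{320(h+1)\beta^2}\Bigr\rfloor,\qquad t_*=\bigl\lfloor4^{-h}n_*\min\{\eps^{-1},g^h\}/8\bigr\rfloor .
\end{gather*}
For sufficiently small $c_h$, we have $\eps\le1/4$, $\beta\le1/(8h)$, $n_*\ge1$ and $\min\{\eps^{-1},g^h\}\ge200\cdot16^hg$. Then $t_*$ has the stated size, and
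\begin{equation}\label{eq:lowerparams}
 t_*\ge12\cdot4^hgn_*,\qquad\frac14+\frac\eps2\le\lambda\le\frac12,\qquad\mu_0+\frac34\sum_{j,i}\mu_{(j,i)}=\frac14 .
\end{equation}
In particular, $\lambda+\sum_k\mu_k\le1$.

\paragraph{Instances.} Server $0$ always succeeds. An \emph{ordinary} job has a uniform vector $b\in\{0,1\}^h$ and failure probabilities $q_{(j,i)}=b_j/2$. For $v\in\mathbb Z_g^h$, a \emph{$v$-special} job has $b$ uniform subject to $\sum_jb_j\equiv h-1\pmod2$. Its failure probabilities are $q_{(j,v_j)}=b_j/2$ and $q_{(j,i)}=1/4$ for $i\ne v_j$. In instance $v$, a job is $v$-special with probability $\Delta$ and ordinary otherwise. Taking $\Theta_T$ to be these $g^h$ instances verifies Assumption~\ref{ass:model} with the stated parameters. Write $\Pp_v$ for instance $v$, and $\Pp_\circ$ for the reference system with only ordinary jobs.

Call a history \emph{simple} if it has at most one failure in each group and none on server $0$. Let $n^v=\sum_je_{(j,v_j)}$. For special jobs, any $h-1$ coordinates of $b$ are independent and uniform, and $b\ne(1,\ldots,1)$. Therefore, in instance $v$,
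\begin{equation}\label{eq:simple}
 S(n)=4^{-|n|}\quad\text{for simple }n\ne n^v,\qquad S(n^v)=(1-\Delta)4^{-h}.
\end{equation}

\paragraph{Capacity slack.} For each $i\in\mathbb Z_g$, send jobs at rate $1/(4g)$ along the plan $(1,v_1+i),\ldots,(h,v_h+i),0$. Send a further rate $\eps$ directly to server $0$. By \eqref{eq:simple}, each server in group $j$ receives rate $4^{-j}/g$. Server $0$ receives rate $4^{-h-1}(1-\Delta/g)+\eps=\mu_0$. Scaling all rates by $1-\eps$ gives total rate $\lambda$ and load $1-\eps$ on every server. These plans can be extended to complete plans at no cost, so the slack is at least $\eps$. A scheduler that knows $v$ can use them with first-in-first-out queues. The argument for \eqref{eq:mgf} bounds its expected queue length by $\tO(K/\eps)$ at all times.

\paragraph{Attempts.} Fix a policy. An attempt on server $k\ne0$ for a job with history $n$ is a \emph{repeat} if the job has already failed in the group of $k$. It is \emph{nonsimple} if $n+e_k$ is not simple, and a \emph{hit} for $v$ if $n+e_k=n^v$. Let $\rep_t$ and $\hit_t$ count repeats and hits in the first $t$ rounds. After its first repeat, a job has at most $h-1$ attempts in new groups. So there are at most $h\rep_t$ nonsimple attempts.

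Under $\Pp_\circ$, a repeat fails with probability $1/2$, and any other attempt on $k\ne0$ fails with probability $1/4$. By \eqref{eq:simple}, these probabilities change under $\Pp_v$ only for hits and nonsimple attempts. A hit fails with probability $(1-\Delta)/4$. For a nonsimple attempt, note that a reachable history $n$ has probability at least $2^{-|n|-h}$ for ordinary jobs and at most $2^{-|n|}$ for special jobs. The posterior probability of being special is thus at most $2^{h+1}\Delta$. All failure probabilities lie in $[0,1/2]$, so the change is at most $\beta$.

Server $k$ makes at most $\mu_kt$ attempts in expectation in $t$ rounds. Subtracting expected departures from expected arrivals, and using \eqref{eq:lowerparams} and $h\beta\le1/8$, we obtain
\begin{align}
 \E_v[Q(t+1)]&\ge\lambda t-\frac t4+\Bigl(\frac14-h\beta\Bigr)\E_v\rep_t-\frac\Delta4\E_v\hit_t\notag\\
 &\ge\frac{\eps t}2+\frac18\E_v\rep_t-\frac\Delta4\E_v\hit_t .\label{eq:lowerdrift}
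\end{align}

\paragraph{Change of measure.} An attempt is a hit for at most one $v$. Choose $v$ with $\E_\circ\hit_{t_*}\le t_*/g^h$. Let $\tau$ be the first round in which $\rep$ or $\hit$ reaches $n_*$, and let $\mathcal A=\{\tau\le t_*,\ \hit_\tau=n_*\}$. Markov's inequality gives $\Pp_\circ(\mathcal A)\le4^{-h}/8$.

Through round $\min\{\tau,t_*\}$, at most $(h+1)n_*$ attempts have different outcome laws under $\Pp_\circ$ and $\Pp_v$. For each of them, the failure probabilities differ by at most $\beta$ and lie in $[1/8,1/2]$. By Lemma~\ref{lem:standard}-(iii), each contributes relative entropy at most $10\beta^2$. The chain rule and Pinsker's inequality give
\[
 \Pp_v(\mathcal A)\le4^{-h}/8+\sqrt{5(h+1)n_*\beta^2}\le4^{-h}/4 .
\]

Fix $t\in[t_*/2,t_*]$. We have $\Pp_v(\tau\le t)\le\Pp_v(\mathcal A)+\E_v\rep_t/n_*$. Each round after $\tau$ contains a hit with conditional probability at most $\sum_j\mu_{(j,v_j)}\le1/(3g)$. Hence
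\[
 \E_v\hit_t\le n_*+\frac t{3g}\Bigl(\frac{4^{-h}}4+\frac{\E_v\rep_t}{n_*}\Bigr).
\]
Multiply by $\Delta/4=4^hg\eps$. We have $4^hgn_*\le t/6$ by \eqref{eq:lowerparams}, and $4^h\eps t/n_*\le1/8$ by the definition of $t_*$. Thus
\[
 \frac\Delta4\E_v\hit_t\le\frac{\eps t}6+\frac{\eps t}{12}+\frac1{24}\E_v\rep_t .
\]
Substituting into \eqref{eq:lowerdrift} gives $\E_v[Q(t+1)]\ge\eps t/4$.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:ridge}
For a matrix $\Psi$, a vector $\psi$ and $\eta>0$,
\[
 \min_\alpha\{\|\alpha\|_2^2+\eta^{-1}\|\psi-\Psi\alpha\|_2^2\}=\psi^\top(\eta I+\Psi\Psi^\top)^{-1}\psi .
\]
\end{lemma}
\begin{proof}
Let $v=(\eta I+\Psi\Psi^\top)^{-1}\psi$. At $\alpha=\Psi^\top v$ the residual is $\eta v$, and the gradient of the convex objective vanishes. The value is $v^\top(\Psi\Psi^\top+\eta I)v=\psi^\top v$.
\end{proof}

\begin{lemma}[Section~3.3, \citealp{cbl}]\label{lem:ew}
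Consider finitely many experts $\theta\in\Theta$, with predictions and outcomes in $[0,1]$. Predict their weighted average, with weights proportional to $\exp(-\frac12\cdot\text{past square loss})$. On every sequence, the total square loss exceeds that of each expert by at most $2\log|\Theta|$.
\end{lemma}

\begin{lemma}[Standard inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(i)] (Hoeffding) If $|Y|\le1$, then $\E e^{aY}\le e^{a\E Y+a^2/2}$. The average of $N$ i.i.d.\ variables in $[0,U]$ is within $\xi$ of its mean except with probability $2e^{-2N\xi^2/U^2}$.
\item[(ii)] (Chernoff) A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.
\item[(iii)] We have $D_{\mathrm{KL}}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le(a-b)^2/(b(1-b))$. For every event $\mathcal A$, $|P(\mathcal A)-P'(\mathcal A)|\le\sqrt{D_{\mathrm{KL}}(P\|P')/2}$ (Pinsker).
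\end{enumerate}
\end{lemma}

\end{document}
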